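\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,latexsym,xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand*{\Var}{\mathit{Var}}
\newcommand*{\nqueens}{{\sc nqueens}\xspace}
\newcommand*{\MMAm}{MMA$^-$\xspace}
\newenvironment{proof}[1][]
  {\par\noindent{\sc Proof}#1.\ }{\hfill$\Box$\par\medskip}

\title{Correct answers without the occur-check:\\ one selection rule is enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Drabent proved that a unification does not need the occur-check if one run of
the Martelli--Montanari algorithm avoids failing on it (the property WNSTO).
We extend this from unifications to whole computations of definite programs.
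If the unifications met under {\em one} selection rule are WNSTO, then
execution without the occur-check gives exactly the SLD answers under
{\em every} selection rule.  Termination need not be preserved.

We also prove a converse.  An imitation of a program and query may change the
function symbols, and duplicate or drop variables and clauses, but it keeps the
way in which each variable is spread over the argument positions.  Under the
Prolog selection rule, all the unifications of all imitations are correct
without the occur-check if and only if all of them are WNSTO.  This property,
and correctness of the answers of all imitations, are each equivalent to a
decidable graph condition.  For answers the problem is EXPTIME-complete.
The resulting tests are the most general criteria inherited by imitations, and
they strictly extend the standard criteria based on modes.
\end{abstract}

\section{Introduction}

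Most Prolog systems bind a variable to a term without looking whether the term
contains the variable.  They may therefore succeed where SLD-resolution fails.
The classical way to exclude this for a given program is to show that its
unifications are NSTO (not subject to occur-check), that is, no run of the
nondeterministic unification algorithm fails on the occur-check \cite{DFT91}.
Sufficient conditions of this kind were given in
\cite{DFT91,Dum92,AP94,CP94}.

The main theorem of Drabent \cite{Dra21a} says that a single run which does not
fail on the occur-check is enough.  In \cite{Dra21b,Dra22} this property is
named WNSTO (weakly NSTO), the theorem is restated for a terminating algorithm,
and new syntactic conditions are derived from it.  Two questions remain.
The theorem has to be applied to each unification met under the selection rule
actually used, so it is silent when that rule does create a cyclic term.  And
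it gives only a sufficient condition, so it does not tell how far criteria
based on it can reach.  We address both questions.

In Section \ref{sec.one} we prove that the hypothesis needs to be checked for
just one selection rule.  The answers computed without the occur-check are then
correct under all the others (Theorem \ref{th.main}).  For instance, the
$n$ queens program studied in \cite{Dra21a} gives correct answers to every query
to its main predicate, with no groundness assumption.

In Sections \ref{sec.equations} and \ref{sec.programs} we turn the implication
into an equivalence.  For a single equation set the converse is false.  It
becomes true when one fixes only the placement of variables in arguments, which
is the information used by criteria based on modes.  We characterize the good
placements by acyclicity of a graph, first for equations
(Theorem \ref{th.equations}) and then for programs (Theorem \ref{th.programs}).
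The characterization is decidable, in polynomial time if the arities of
predicates and the numbers of atoms in clauses and queries are bounded
(Theorem \ref{th.complexity}).

\paragraph{Preliminaries.}
Our terminology follows \cite{Apt97}.  Programs are finite sets of definite
clauses.  The alphabet contains constants $a,b$ and a binary symbol $f$.
A selection rule may depend on the history of the derivation, and it selects an
atom in every nonempty query.  The Martelli--Montanari algorithm (MMA)
repeatedly picks an equation and performs one of the following actions.
\begin{center}
\begin{tabular}{llp{.36\textwidth}}
(1) & $g(s_1,\ldots,s_n)=g(t_1,\ldots,t_n)$ & replace it by the equations $s_i=t_i$\\
(2) & $g(\ldots)=h(\ldots)$, $g\neq h$ & fail\\
(3) & $X=X$ & delete it\\
(4) & $t=X$, $t$ not a variable & replace it by $X=t$\\
(5) & $X=t$, $X\notin\Var(t)$, $X$ occurs elsewhere & apply $\{X/t\}$ to the others\\
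(6) & $X=t$, $X\in\Var(t)$, $t\neq X$ & fail
\end{tabular}
\end{center}
Each run is finite.  It fails if the input is not unifiable, and otherwise it
ends with a solved form, which represents an mgu.  An equation set is
{\em WNSTO} if some run on it does not perform (6).

The unification of $A$ and $H$ is {\em available} in an SLD-tree if $A$ is a
selected atom and $H$ is a standardized apart clause head with the same
predicate symbol.  A program with a query is {\em weakly occur-check free}
under a selection rule if the unifications available in its SLD-tree are WNSTO.

An {\em i-solution} of a set of equations is a solution in possibly infinite
terms.  A set which has one is {\em i-solvable}.  As in \cite{Dra21b},
unification without the occur-check is modelled by Colmerauer's algorithm
\cite{Col82}, called \MMAm.  We need only two of its properties
\cite[Section~3.1]{Dra21b}.
\begin{itemize}
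\item[(F1)] The non-failing actions of MMA and of \MMAm preserve the set of
i-solutions, and hence the set of unifiers.
\item[(F2)] Each run of \MMAm is finite.  It fails if its input is not
i-solvable.  Otherwise it succeeds and returns an equation set.
\end{itemize}
A run of \MMAm is {\em correct} if it fails when the input is not unifiable, and
returns a unifiable set otherwise \cite{Dra21b}.%
\footnote{The earlier version of \MMAm, from \cite{Dra21a}, has these properties
except for finiteness.  So Lemma~\ref{lem.safe} and
Theorem~\ref{th.main} apply to its terminating runs too.}

We will keep equations in lists, possibly with repetitions.  Notions defined for
sets then refer to the set of members of the list.

\section{The example}
\label{sec.example}

Our example is \nqueens, the fragment of Fr\"uhwirth's program \cite{Fru91}
considered in \cite{Dra21a}.
{\small
\begin{verbatim}
 (c1)  pqs(0,_,_,_).
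 (c2)  pqs(s(I),Cs,Us,[_|Ds]) :- pqs(I,Cs,[_|Us],Ds),
                                 pq(s(I),Cs,Us,Ds).
 (c3)  pq(I,[I|_],[I|_],[I|_]).
 (c4)  pq(I,[_|Cs],[_|Us],[_|Ds]) :- pq(I,Cs,Us,Ds).
\end{verbatim}
}
\noindent
It is weakly occur-check free under any selection rule, provided that the first
argument of each atom of the query is ground \cite{Dra21a,Dra21b}.
The proviso is needed.  Take
\[ Q_1 = \mathit{pqs}(s(N),[N],\_,\_) \]
and always select the rightmost atom.  After one step the selected atom is
$\mathit{pq}(s(N),[N],\mathit{Us},\mathit{Ds})$.  It does not unify with the head
of (c3), but \MMAm succeeds, giving $N$ the infinite value $s(s(\ldots))$.
We will see that such an incorrect step never leads to an answer.

\section{One selection rule is enough}
\label{sec.one}

\paragraph{Single unifications.}
Let us call an equation set {\em safe} if it is unifiable or is not i-solvable.
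The next lemma only makes explicit what Drabent's proof shows.

\begin{lemma}
\label{lem.safe}
A run of \MMAm on $E$ is correct iff $E$ is safe.  Each WNSTO set is safe.
\end{lemma}
\begin{proof}
By (F1) and (F2), a run is incorrect exactly when $E$ is i-solvable and not
unifiable.  A run of MMA that avoids (6) either finds a unifier or performs (2).
In the latter case $E$ is not i-solvable, by (F1).
\end{proof}

The set $\{X=f(X,a),\,X=f(X,b)\}$ is safe and not WNSTO.  The gap between the
two notions is in fact wide.  Safety is decided in polynomial time by the usual
unification algorithms for finite and for rational trees.  For WNSTO we have a
counterpart of the NP-hardness of being subject to occur-check \cite{AEW94}.

\begin{proposition}
\label{prop.np}
Deciding WNSTO is NP-hard, even for safe equation sets.
\end{proposition}
\begin{proof}
Take a formula $C_1\wedge\cdots\wedge C_m$ in conjunctive normal form, with
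$m\geq1$ and no empty clause.  Let $Y_0$ be $a$, let $Y_m$ be $b$, and let
$Y_1,\ldots,Y_{m-1}$ be variables.  For each occurrence $v$ of a literal take a
variable $V_v$.  Let $c_v$ be a term whose variables are the $V_w$ with $w$
complementary to $v$.  For each $v$ in $C_j$, the set $E$ contains
\[ V_v=f(c_v,Y_{j-1}), \qquad V_v=f(c_v,Y_j). \]
These equations imply $a=b$.  So $E$ is not i-solvable.  It is safe, and it is
WNSTO iff some run of MMA performs (2).

Assume that the formula is satisfied by some assignment.  Choose a true
occurrence $v_j$ in each $C_j$.  No $c_{v_j}$ contains any $V_{v_i}$.  So for
each $j$ in turn we may apply (5) to the first equation of $v_j$, and then (1) to
the second.  This gives all the equations $Y_{j-1}=Y_j$.  From them (4) and (5)
produce $a=b$.

Conversely, consider a stage of any run.  Let $\theta$ be the composition of the
substitutions applied so far, and let $B$ be the set of those $v$ for which one
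of them bound $V_v$.  Write $Y_i\sim Y_k$ if $B$ meets each $C_j$ with
$\min(i,k)<j\leq\max(i,k)$.  Inspecting the actions shows, by induction, that
each $Y_i\theta$ is some $Y_k\sim Y_i$, and that each current equation has one of
the forms
\[
\begin{array}{ll}
V_v=f(c_v,Y_i)\theta & \mbox{with $v$ in $C_j$ and $i\in\{j-1,j\}$},\\
f(c_v,Y_i)\theta=f(c_v,Y_k)\theta \mbox{ \ or \ } Y_i=Y_k & \mbox{with } Y_i\sim Y_k,\\
u=u.
\end{array}
\]
So (2) can be performed only when $Y_0\sim Y_m$, that is, when $B$ meets each
clause.  Now let $v,w$ be complementary, and suppose that $v$ enters $B$ while
$w\notin B$.  From then on, as long as $w\notin B$, the variable $V_w$ occurs in
$V_v\theta$ and hence in $c_w\theta$.  Thus (5) can never bind $V_w$.
So $B$ has no complementary pair, and the formula is satisfiable if (2) is
performed.
\end{proof}

\paragraph{Computations without the occur-check.}
To compare selection rules we use skeletons \cite{DFT91,DM93}.
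A {\em skeleton} for a program $P$ with a query $Q$ is a finite tree whose root
is labelled by $Q$.  Each other node is labelled by a variant of a clause of $P$,
and is {\em attached} to a body atom of its parent (for the root, an atom of $Q$)
having the same predicate symbol as the head of the clause.  At most one node is
attached to an atom, and distinct labels have no common variables.
We identify skeletons that differ only in the choice of variants.

A body or query atom with nothing attached is {\em open}.  A skeleton without
open atoms is {\em complete}.  The list $E(T)$ of a skeleton $T$ contains
$s_1=t_1,\ldots,s_n=t_n$ for each atom $p(s_1,\ldots,s_n)$ to which a clause with
head $p(t_1,\ldots,t_n)$ is attached.  An SLD-derivation {\em builds} a skeleton,
by attaching each input clause to the atom whose instance is selected.

\begin{lemma}
\label{lem.step}
Let an SLD-derivation build $T$, and let $\theta$ be the composition of its
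mgu's.  Then $\theta$ is an mgu of $E(T)$, and the last query consists of the open
atoms of $T$ instantiated by $\theta$.  Let $T'$ result from attaching a
standardized apart clause with head $H$ to an open atom $A$.  Then $A\theta=H$ is
unifiable iff $E(T')$ is, and it is i-solvable iff $E(T')$ is.
\end{lemma}
\begin{proof}
Note that $H\theta=H$.  All but the last claim follow by induction from the
Iteration Lemma \cite[Lemma 2.24]{Apt97}: if $\theta$ is an mgu of $E$, then
$E\cup F$ is unifiable iff $F\theta$ is, and composing $\theta$ with an mgu of
$F\theta$ gives an mgu of $E\cup F$.

If $\varphi$ is an i-solution of $A\theta=H\theta$, then $\theta\varphi$ is an
i-solution of $E(T')$.  Conversely, let $\varphi$ be an i-solution of $E(T')$, and
let $\eta$ be an mgu of $E(T)$ computed by MMA.  By (F1), $\varphi$ solves the
solved form representing $\eta$, so $\varphi=\eta\varphi$.  As $\theta$ is most
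general, $\eta=\theta\gamma$ for some $\gamma$.  Hence $\gamma\varphi$ is an
i-solution of $A\theta=H\theta$.
\end{proof}

An {\em unchecked derivation} is a sequence $(T_0,E_0),(T_1,E_1),\ldots$, where
$T_0$ is the root alone and $E_0$ is empty.  The skeleton $T_{j+1}$ results from
attaching a clause to a selected open atom of $T_j$.  The set $E_{j+1}$ is
returned by a successful run of \MMAm on $E_j$ together with the new equations.
By (F1), $E_j$ and $E(T_j)$ have the same i-solutions.  By (F2), a step can be
made iff $E(T_{j+1})$ is i-solvable.

The derivation is {\em successful} if it ends with a complete skeleton.  If its
last set has an mgu $\theta$, its answer is then $Q\theta$.  An infinite
derivation is {\em fair} if each open atom is eventually selected.  An
{\em unchecked tree} is formed like an SLD-tree: in each node one open atom is
selected, and one run of \MMAm is tried for each clause for this atom.

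\begin{definition}\rm
$P$ with $Q$ is {\em sound} (without the occur-check) if each successful
unchecked derivation ends with a unifiable set.  Equivalently, $E(T)$ is safe for
each complete skeleton $T$.
\end{definition}

An SLD-tree has exactly one successful branch for each complete skeleton $T$ with
$E(T)$ unifiable, and no other ones.  (Follow the selection rule, take the clauses
from $T$, and use Lemma \ref{lem.step}.)  The same holds for an unchecked tree,
with ``i-solvable'' in place of ``unifiable''.  So if $P$ with $Q$ is sound, then
{\em every unchecked tree and every SLD-tree have the same answers}, up to
renaming and with the same multiplicities.  Moreover, each run of \MMAm on a
successful branch has a unifiable input, and so is correct.

\begin{theorem}
\label{th.main}
Assume that there exists an SLD-tree $\mathcal S$ for $P$ with $Q$ in which each
available unification is WNSTO, or merely safe.  Then
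\begin{enumerate}
\item $P$ with $Q$ is sound.  Thus under every selection rule, and for every
choice of the runs of \MMAm, the unchecked tree has exactly the answers of
$\mathcal S$.
\item If $\mathcal S$ is finite, there is no infinite fair unchecked derivation
for $P$ with $Q$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take an unchecked derivation which is successful, or infinite and fair.  Let $U$
be the union of its skeletons $T_j$.  This tree has no open atoms.  Each skeleton
$T$ contained in $U$ is contained in some $T_j$, so $E(T)$ is i-solvable.

We construct a branch of $\mathcal S$ which builds only skeletons contained in $U$.
We start at the root.  Assume that the branch has built $T\neq U$.  Then $T$ has
an open atom, so $\mathcal S$ selects an instance $A\theta$ of some open atom $A$.
In $U$ a clause, with head $H$, is attached to $A$.  Adding it to $T$ gives a
skeleton $T'$ contained in $U$.  By Lemma \ref{lem.step}, $A\theta=H$ is
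i-solvable.  This unification is available in $\mathcal S$, hence safe, hence
unifiable.  So the branch extends to one that builds $T'$.

If $U$ is finite, the branch eventually builds $U$, and so $E(U)$ is unifiable.
This proves 1.  If $U$ is infinite, the construction never stops, and
$\mathcal S$ is infinite.  This proves 2.
\end{proof}

The argument adapts the usual one for independence of the selection rule.
For a program consisting of one fact, and an atomic query, part 1 is the theorem
of \cite{Dra21a} for their unification.  In general it also covers computations
in which some runs of \MMAm are incorrect, like that of Section~\ref{sec.example}.

\begin{corollary}
\label{cor.nqueens}
\nqueens is sound with every query consisting of $\mathit{pqs}$ atoms.
\end{corollary}
\begin{proof}
Let $\mathcal S$ be the tree for the Prolog selection rule.  By induction on the
length of refutations, each computed answer for a $\mathit{pqs}$ atom has a ground
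first argument.  So the first argument of the $\mathit{pq}$ atom of (c2) is ground
when this atom is selected, and (c4) passes it on unchanged.  The unification of
such an atom with the head of (c3) is WNSTO \cite[Section 4]{Dra21a}.  The other
heads are linear, and unifying a linear atom with a variable disjoint one is NSTO
\cite[Lemma 7.5]{Apt97}.  Theorem \ref{th.main} applies.
\end{proof}

Soundness does not imply preservation of termination.  For $Q_1$ and the
rightmost rule the SLD-tree is finite.  The unchecked tree has an infinite branch
alternating (c2) and (c3), on which $N$ and the list elements all take the value
$s(s(\ldots))$.

\section{A converse for placements of variables}
\label{sec.equations}

Criteria based on modes ignore function symbols.  They look at which arguments a
variable occurs in, and how many times.  We now show that at this level of
description nothing is lost by using WNSTO instead of safety.

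A list of $m$ equations has $2m$ {\em sides}.  A side is a place in the list, so
two sides are distinct even if they hold the same term.  We write $\bar\sigma$
for the side opposite to $\sigma$.  The {\em pattern} of a variable gives the
number of its occurrences in each side.

\begin{definition}\rm
A list $E'$ is an {\em imitation} of $E$ if they have the same length, and each
variable of $E'$ has in $E'$ the pattern that some variable of $E$ has in $E$.
\end{definition}
So an imitation may use other function symbols, and it may have several variables
with a given pattern, or none.  Each list imitates itself.

\begin{definition}\rm
A side {\em meets} a set $L$ of variables if it contains a variable from $L$.
The set $L$ is {\em balanced} for $E$ if, in each equation, both sides meet $L$ or
neither does.  The graph $\Gamma(E,L)$ has the sides of $E$ as vertices.  It has an
edge $\sigma\to\tau$ if some variable from $L$ has two distinct occurrences, one
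in $\bar\sigma$ and the other in $\tau$.  The list $E$ is {\em tangled} if
$\Gamma(E,L)$ has a directed cycle (possibly a loop) for some balanced $L$.
\end{definition}
For instance, $X=f(X,a)$ has a loop, and $f(X,X)=f(Y,Y)$ has a cycle of length
two.  The list $X=f(X,a),\,X=b$ is untangled, as no balanced set contains $X$.

These notions have relatives in static analysis.  Patterns are essentially the
$\omega$-sharing groups of Amato and Scozzari \cite{AS10,AS14}.  The graph is
akin to their sharing graphs and to the alternating paths of S{\o}ndergaard
\cite{Son86}.  Building terms from a graph, as we do below, is also how
\cite{AS14} proves optimality of an abstract unification.  Balanced sets express
the usual Boolean groundness dependencies; see \cite{BGHZ04} for the use of such
dependencies in proving finiteness of terms.

\begin{theorem}
\label{th.equations}
For a list $E$ of equations the following are equivalent.
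\begin{itemize}
\item[\rm(a)] $E$ is untangled.
\item[\rm(b)] Each imitation of $E$ is WNSTO.
\item[\rm(c)] Each imitation of $E$ is safe, that is, \MMAm is correct on it.
\end{itemize}
\end{theorem}

The proof uses some closure properties.

\begin{lemma}
\label{lem.closure}
\begin{enumerate}
\item An imitation of an untangled list is untangled.
\item If $X$ occurs only once in the list $(X=t),F$, then this list is tangled iff
$F$ is.
\item Actions (1), (3), (4), (5), and deleting a repeated equation, turn untangled
lists into untangled ones.
\item If the list $E,F$ is untangled and $\theta$ is an mgu of $E$, then $F\theta$
is untangled.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Let $L'$ be balanced for an imitation $E'$ of $E$.  Let $L$ consist of the
variables of $E$ whose patterns are those of variables from $L'\cap\Var(E')$.
A side meets $L$ in $E$ iff it meets $L'$ in $E'$.  So $L$ is balanced, and
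$\Gamma(E,L)=\Gamma(E',L')$.

2. Let $\lambda,\rho$ be the sides holding $X$ and $t$.  No edge enters $\lambda$
and none leaves $\rho$.  So a cycle uses only sides of $F$, and is a cycle for $F$.
Conversely, a set balanced for $F$ becomes balanced for the whole list after adding
or removing $X$, and no edge for $F$ is lost.

3. Let the step turn $E$ into $E'$, and let $L$ be balanced for $E'$, with a cycle
in $\Gamma(E',L)$.  We show that $L$ is balanced for $E$ and that $\Gamma(E,L)$ has
a cycle.  For (3), (4) and deleting a repetition, balance is clear and
$\Gamma(E',L)$ is a subgraph of $\Gamma(E,L)$.  For (1), the term
$g(s_1,\ldots,s_n)$ meets $L$ iff some $s_i$ does, so $L$ is balanced for $E$.
Mapping each new side to the side it came from takes edges to edges, and the cycle
to a closed walk.

For (5) let $E$ be $(X=t),F$ and let $E'$ be $(X=t),F\{X/t\}$.  Name the sides of
$X=t$ as in 2.  We have $X\in L$ iff $t$ meets $L$.  So a term $u$ meets $L$ iff
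$u\{X/t\}$ does, and $L$ is balanced for $E$.  As in 2, the cycle avoids $\lambda$
and $\rho$.  Consider an edge $\sigma\to\tau$ of it, due to two occurrences of
$Y\in L$.  They come from occurrences $o_1$ in $\bar\sigma$ and $o_2$ in $\tau$
within $F$, each of which is an occurrence of $Y$ or of $X$.  If one of them is an
occurrence of $X$, then $Y$ occurs in $t$, and so $X\in L$.  In each case
$\Gamma(E,L)$ has a path from $\sigma$ to $\tau$:
\begin{center}
\begin{tabular}{ll}
$o_1,o_2$ are distinct occurrences of one variable & $\sigma\to\tau$\\
$o_1$ is $X$ and $o_2$ is $Y$ & $\sigma\to\lambda\to\tau$\\
$o_1$ is $Y$ and $o_2$ is $X$ & $\sigma\to\rho\to\tau$\\
$o_1,o_2$ are the same occurrence of $X$ & $\sigma\to\lambda\to\rho\to\tau$
\end{tabular}
\end{center}
(In the last case $Y$ occurs twice in $t$, which gives $\lambda\to\rho$.)
These paths form a closed walk.

4. Take a run of MMA on $E$.  It ends with a solved form
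$X_1=t_1,\ldots,X_n=t_n$, representing an mgu $\eta$.  Perform the same steps on
the list $E,F$, deleting repetitions in the part coming from $E$.  Then apply (5)
to each $X_i=t_i$ for which $X_i$ still occurs elsewhere.  Each substitution
$\{X/t\}$ used on the way satisfies $\{X/t\}\eta=\eta$, as $\eta$ solves $X=t$.
So the result is $X_1=t_1,\ldots,X_n=t_n,F\eta$.  It is untangled by 3, and each
$X_i$ occurs in it once.  By 2, $F\eta$ is untangled, and so is its variant
$F\theta$.
\end{proof}

\begin{proof}[ (of Theorem \ref{th.equations})]
(a)$\Rightarrow$(b).
By Lemma \ref{lem.closure}.1 it is enough to show that an untangled list is WNSTO.
Run MMA, choosing (6) only when no other action applies.  Suppose that this
happens.  The current list is untangled, by Lemma \ref{lem.closure}.3.  Each of its
equations has the form $X=t$, where $X$ occurs only once in the list, or
$X\in\Var(t)$.  Remove the equations of the first kind.  The rest is nonempty, and
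it is untangled by Lemma \ref{lem.closure}.2.  But the set of all variables is
balanced for it, and each of its sides has a loop.  This contradiction shows that
the run avoids (6).

(b)$\Rightarrow$(c) follows from Lemma \ref{lem.safe}.

(c)$\Rightarrow$(a).
Let $L\subseteq\Var(E)$ be balanced, and let
$\sigma_1\to\cdots\to\sigma_k\to\sigma_1$ be a cycle of $\Gamma(E,L)$ with distinct
vertices.  Indices are taken modulo $k$.  Let $X_i\in L$ have distinct occurrences
in $\bar\sigma_i$ and $\sigma_{i+1}$.  We construct an imitation $E'$ which is not
safe.

The variables of $E'$ are distinct new variables $Y_1,\ldots,Y_k$, where $Y_i$ is
to have the pattern of $X_i$, and four {\em spare} variables for each $X\in L$,
which are to have the pattern of $X$.  This prescribes a multiset $M_\tau$ of
variables for each side $\tau$.  If the sides of an equation do not meet $L$, then
their multisets are empty, and we replace the equation by $a=a$.  For each other
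side $\tau$, the multiset $M_\tau$ contains at least four spare variables.  We take
three members $u_\tau,v_\tau,z_\tau$ out of it:
\begin{itemize}
\item $u_\tau$ is $Y_{i-1}$ if $\tau=\sigma_i$ for some $i$, and is spare otherwise;
\item $v_\tau$ is $Y_i$ if $\tau=\bar\sigma_i$ for some $i$, and is spare otherwise;
\item $z_\tau$ is spare.
\end{itemize}
This is possible by the choice of the $X_i$.  In particular, if $u_\tau$ and
$v_\tau$ are both $Y_i$, then $\tau=\bar\sigma_i=\sigma_{i+1}$, and $X_i$ occurs at
least twice in $\tau$.  The rest of $M_\tau$ is nonempty.  Let $w_\tau$ be a term
built with $f$ whose leaves are exactly this rest.  The equation with sides
$\lambda,\rho$ is replaced by
\[
f\bigl(u_\lambda,\ f(f(v_\lambda,z_\lambda),w_\lambda)\bigr)
\ =\
f\bigl(f(v_\rho,z_\rho),\ f(u_\rho,w_\rho)\bigr).
\]
The resulting list $E'$ imitates $E$.  It is i-solvable: map each variable to the
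infinite term $t$ such that $t=f(t,t)$.  A unifier $\theta$ of $E'$ would solve
$u_\tau=f(v_{\bar\tau},z_{\bar\tau})$ for each $\tau$ that meets $L$.  For
$\tau=\sigma_i$ this makes $Y_i\theta$ a proper subterm of $Y_{i-1}\theta$.  That
cannot hold all around the cycle, so $E'$ is not unifiable.
\end{proof}

\section{The most general criterion for programs}
\label{sec.programs}

The pattern of a variable in a clause or query gives the number of its occurrences
in each argument of each atom.  A clause (or query) {\em imitates} another one if
they have the same sequence of predicate symbols, and each variable of the first
has the pattern of some variable of the second.  We say that $P'$ with $Q'$ is an
{\em imitation} of $P$ with $Q$ if $Q'$ imitates $Q$ and each clause of $P'$
imitates some clause of $P$.  Several clauses may imitate the same one.

A {\em left} skeleton is one obtained from the root by repeatedly attaching a
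clause to the leftmost open atom.  We say that $P$ with $Q$ passes the
{\em answer test} if $E(T)$ is untangled for each complete skeleton $T$.  It passes
the {\em Prolog test} if this holds for each left skeleton, and the
{\em full test} if it holds for each skeleton.

\begin{theorem}
\label{th.programs}
Consider a program $P$ with a query $Q$.
\begin{enumerate}
\item All its imitations are sound iff it passes the answer test.
\item The following are equivalent.
\begin{itemize}
\item[\rm(a)] It passes the Prolog test.
\item[\rm(b)] Each imitation is weakly occur-check free under the Prolog selection
rule.
\item[\rm(c)] For each imitation, \MMAm is correct on all the unifications
available under the Prolog selection rule.
\end{itemize}
\item The equivalences of 2 also hold with the full test, and with all selection
rules in place of the Prolog one.
\end{enumerate}
\end{theorem}

Let us say that two skeletons have the same {\em form} if they differ only in the
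arguments of their atoms.

\begin{lemma}
\label{lem.transfer}
For each skeleton $T'$ of an imitation of $P$ with $Q$ there is a skeleton $T$ of
the same form for $P$ with $Q$, such that $E(T')$ imitates $E(T)$.
Conversely, if $T$ is a skeleton for $P$ with $Q$ and $E'$ imitates $E(T)$, then
$E'=E(T')$ for a skeleton $T'$ of the same form for some imitation of $P$ with $Q$.
\end{lemma}
\begin{proof}
For the first claim, replace each label of $T'$ by $Q$ or by a fresh variant of a
clause it imitates.  A variable occurs in one label only, and its pattern in that
label determines its pattern in the list.

For the second, choose for each variable $X$ of $E'$ a variable $\pi(X)$ of $E(T)$
with the same pattern.  Each argument in a label of $T$ either is exactly one side
of $E(T)$, or belongs to an open atom.  In the first case replace it by the
corresponding side of $E'$.  In the second case replace the argument $u$ by a term
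over $f$, $a$ and $\Var(E')$ in which each $X$ occurs as many times as $\pi(X)$
occurs in $u$.  Now $X$ occurs only in the label that contained $\pi(X)$, and has
the same pattern there.  So the new labels are variable disjoint and imitate the
old ones.  Take the root label as $Q'$ and the others as $P'$.
\end{proof}

\begin{proof}[ (of Theorem \ref{th.programs})]
Being complete, or left, depends only on the form of a skeleton.
So by Lemma \ref{lem.transfer}, all the imitations are sound iff each imitation of
$E(T)$ is safe, for each complete $T$.  Now 1 follows from
Theorem \ref{th.equations}.  We prove 2 and 3 together.

(a)$\Rightarrow$(b).
Consider a unification $A\theta=H$ available for an imitation, with $T,T'$ as in
Lemma \ref{lem.step}.  Under the Prolog rule, $T'$ is left.  By Lemmas
\ref{lem.transfer} and \ref{lem.closure}.1, $E(T')$ is untangled.  It consists of
$E(T)$ and the list $F$ of equations between the arguments of $A$ and $H$.
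By Lemma \ref{lem.closure}.4, $F\theta$ is untangled, hence WNSTO by Theorem
\ref{th.equations}.  As action (1) turns $A\theta=H$ into $F\theta$, this
unification is WNSTO.

(b)$\Rightarrow$(c) follows from Lemma \ref{lem.safe}.

(c)$\Rightarrow$(a).
Assume that the test fails.  By Theorem \ref{th.equations} and Lemma
\ref{lem.transfer}, some imitation has a skeleton $T'$ (a left one, in case 2) such
that $E(T')$ is i-solvable and not unifiable.  Build $T'$ from the root, one node at
a time, in case 2 always at the leftmost open atom.  Consider the first step after
which the equations are not unifiable.  By Lemma \ref{lem.step}, the earlier steps
form an SLD-derivation, and the unification for this step is i-solvable and not
unifiable.  It is available under some selection rule (the Prolog one, in case 2),
and \MMAm is incorrect on it.
\end{proof}

From Theorems \ref{th.main} and \ref{th.programs} we obtain:

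\begin{corollary}
\label{cor.best}
Let $\mathcal C$ be a condition on programs with queries which is inherited by
imitations.  If $\mathcal C$ guarantees weak occur-check freeness under some
selection rule (under the Prolog rule, under all rules), then everything that
satisfies $\mathcal C$ passes the answer test (respectively the Prolog test, the
full test).
\end{corollary}

\paragraph{Comparison with modes.}
The corollary applies to four standard criteria.  They concern well-moded programs
with output linear heads \cite{AP94}, nicely moded programs with input linear heads
\cite{AP94,CP94}, tidy programs, and well-3-moded programs with weakly linear heads
\cite{Dra21b}, each with queries of the same kind.  Indeed, for a fixed moding each
requirement of these criteria restricts the pattern of each variable separately.
The only exception is that tidiness requires a relation between atoms to be acyclic,
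and an imitation can only shrink this relation.

The Prolog test is strictly more general than the four criteria together.  Take
\[
q(a,\_).\quad q(\_,a).\quad \mathit{eq}(Z,Z).
\qquad\mbox{with}\qquad q(X,Y),\ \mathit{eq}(X,Y),\ \mathit{eq}(X,f(Y,Y)).
\]
A left skeleton without an $\mathit{eq}$ clause gives no edges.  Once such a clause
is attached, no balanced set contains a variable of the equations.  So the test is
passed.  The first criterion is a special case of the fourth, and the second of the
third.  The third fails, since it implies NSTO under all rules, while selecting the
$\mathit{eq}$ atoms first leads to $Y=f(Y,Y)$.  For the fourth, the facts prevent
$q$ from having an output position.  The query then prevents $\mathit{eq}$ from
having an input position, so $\mathit{eq}(Z,Z)$ is not weakly linear.

The answer test can succeed even when Theorem \ref{th.main} does not apply.  Take
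\[
p(X,X)\leftarrow\mathit{nat}(X).\qquad \mathit{nat}(0).\qquad
\mathit{nat}(s(X))\leftarrow\mathit{nat}(X).
\]
By induction from the leaves, no balanced set contains a variable of a complete
skeleton.  So the program is sound with every query.  Yet for $p(Y,s(Y))$ the very
first unification is not safe, whatever the selection rule.

\paragraph{Deciding the tests.}
Each test may refer to infinitely many skeletons.  We deal with them by summarizing
subtrees, as in Knuth's circularity test for attribute grammars \cite{Knu68}.

\begin{theorem}
\label{th.complexity}
Let $n$ be the size of $P$ and $Q$.  Let $k\geq1$ bound the arities of predicates,
and let $m$ bound the number of atoms in a clause and in $Q$.  Each of the three
tests can be decided in time $2^{O(mk^2)}n^{O(1)}$.  With $k,m$ unrestricted,
deciding the answer test is EXPTIME-complete.
\end{theorem}
\begin{proof}
{\em The answer test.}
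We look for a complete skeleton $T$ and a balanced $L$ with a cycle.  If a variable
occurs only in arguments that meet $L$, then adding it to $L$ preserves balance and
the cycle.  So we may assume that $L$ contains all such variables.  The restriction
of $L$ to a label is then determined by the set of the arguments it meets.  This
leaves at most $2^{mk}$ choices for a label.

Assign each edge to the node whose label contains the variable causing it.  The
endpoints of the edge are sides of equations joining this node to its parent or to
its children.  For a non-root node $v$, call {\em ports} the at most $2k$ sides of
the equations joining $v$ to its parent.  Call {\em inner} the edges assigned to the
nodes of the subtree at $v$.  They depend only on this subtree and on the restriction
of $L$ to it.  The only vertices they share with the other edges are ports.
The {\em summary} of the subtree consists of
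\begin{itemize}
\item the predicate symbol of the head at $v$, and the set of its argument positions
that meet $L$,
\item the set of pairs of ports joined by a nonempty path of inner edges, and
\item a bit saying whether the inner edges contain a cycle.
\end{itemize}
There are $2^{O(k^2)}$ possible summaries for a predicate symbol.

Suppose that we know the label of $v$, the restriction of $L$ to it, and the
summaries for its children.  In polynomial time we can check balance of the equations
joining $v$ to its children.  We can also compute the summary for $v$, from the bits
of the children and by searching the graph formed by their port pairs and the edges
assigned to $v$.  At the root, the same computation tells whether $\Gamma(E(T),L)$
has a cycle.

So we compute all the summaries of subtrees without open atoms, with $L$ balanced
inside them, as a least fixed point starting from the facts.  Then we try all the
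combinations at the root.  There are at most $n2^{O(k^2)}$ rounds, and each examines
at most $n2^{O(mk^2)}$ combinations.

{\em The other tests} reduce to the answer test.  For the full test, add a fact
$p(\_,\ldots,\_)$ for each predicate symbol $p$.  The complete skeletons of the new
program are the skeletons of the old one with these facts attached to the open atoms.
By Lemma \ref{lem.closure}.2 the added equations do not matter (the orientation of an
equation is irrelevant for being tangled).

For the Prolog test, introduce a new symbol $p^\circ$ for each $p$, and write
$A^\circ$ for the atom $A$ with its symbol so changed.  For each clause
$H\leftarrow B_1,\ldots,B_r$ add the fact $H^\circ$ and the clauses
$H^\circ\leftarrow B_1,\ldots,B_{i-1},B_i^\circ$, for $1\leq i\leq r$.  Replace
$Q=A_1,\ldots,A_l$ by the queries $A_1,\ldots,A_{i-1},A_i^\circ$, for
$1\leq i\leq l$.  In a left skeleton, consider the path from the root to the node
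attached last.  No atom to the left of this path is open.  All the atoms to its right,
and the body atoms of the last node, are open.  Marking the path and erasing the open
atoms gives a complete skeleton for one of the new queries, with the same equations.
Each complete skeleton for the new queries arises in this way.

{\em Hardness.}
Let $D$ be a program whose terms are variables and the constants $0,1$, and let $g$
be an atom without arguments.  It is EXPTIME-hard to decide whether $g$ follows from
the ground instances of $D$ over $\{0,1\}$.  This is the program complexity of Datalog
\cite[Section 4]{DEGV01}.

In each clause of $D$, add a new variable $Z$ as the last argument of every atom.
Replace $0$ by $a$ and $1$ by $Z$.  Add to the body an atom $\mathit{bit}(X,Z)$ for
each original variable $X$ of the clause.  Let $P$ consist of these clauses and the
facts $\mathit{bit}(a,Z)$, $\mathit{bit}(Z,Z)$, $e(Z,Z)$, where $\mathit{bit}$ and $e$
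are new.  Let $Q$ be $g(Z),e(Z,Z)$.

In a complete skeleton the last arguments link all the copies of $Z$.  So a balanced
$L$ contains all of them or none.  If it contains none, then by the $\mathit{bit}$
equations it contains no variable of the skeleton, and there are no edges.  Assume that
it contains all.  Give the value 1 to the variables from $L$, and 0 to the other
variables and to $a$.  Balance says that the two sides of each equation have the same
value.  So we obtain a proof tree for $g$ from ground instances of $D$.  Conversely,
such a proof tree gives a complete skeleton in which the copies of $Z$, together with
the variables of value 1, form a balanced set.  The two equations for $e$ then give a
cycle.  Thus $g$ follows from $D$ iff the answer test fails.  As EXPTIME is closed under
complement, the proof is complete.
\end{proof}

\section{Conclusions}

The theorem of \cite{Dra21a} replaces all the runs of the unification algorithm by
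one run.  We showed that, as far as answers are concerned, all the selection rules can
likewise be replaced by one.  A proof made for the Prolog rule thus guarantees correct
answers also after reordering the atoms or introducing coroutining, although cyclic
terms may then appear on unsuccessful branches.

We also showed that WNSTO, which is stronger than necessary for a single unification
and NP-hard to verify, is exactly the right requirement when only the placement of
variables is known.  This led to three decidable tests that no criterion inherited by
imitations can improve on.  The optimality does not extend to analyses which look at
function symbols, or which know that an argument is an unbound variable.  We proved
EXPTIME-hardness for the answer test only, and leave open the exact complexity of the
other two.

\end{document}
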